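# When Is Width Enough? A Complexity Dichotomy for Exact SHAP on Binarized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact SHAP values of a binarized neural network (BNN) with $n$ inputs and width $W$ can be computed in time $n^{O(W)}$ by compiling the network into a tensor train (TT). This bound is the same for empirical, independent and TT distributions. We determine when $W$ can be removed from the exponent. Our main theorem is a dichotomy over all *finite-state sources*, meaning TT distributions with one repeated core, such as Markov chains, hidden Markov models and uniform Born machines. For each fixed source, exact SHAP is either fixed-parameter tractable in the width or #W[SAT]-hard, and hence hard for the whole W-hierarchy. A decidable algebraic condition separates the two cases, and all hard cases are equivalent. A stationary mixing source is on the tractable side *if and only if its features are independent*. We also show that the problem is fixed-parameter tractable for empirical distributions and #W[1]-equivalent for independent distributions with arbitrary marginals.

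## 1 Introduction

Exact computation of SHAP explanations [2] is tractable for trees, certain circuits and weighted automata, and hard for neural networks [3–6]. Marzouk, Bassan and Katz [1] asked which structural parameter of a network causes this hardness. For BNNs they showed that bounding the depth does not help, whereas bounding the width gives polynomial time.

Their running time is $R^{O(W)}$ times a polynomial, where the *reified cardinality* $R$ is the largest threshold of a neuron. A neuron that takes a majority vote has $R\approx n/2$, so in general the bound is $n^{O(W)}$. This leaves open whether narrow networks can be explained in time $g(W)\cdot\mathrm{poly}(n)$. It also leaves open whether the distribution matters, since the bounds of [1] charge only a polynomial price for dependence between features.

**Correlated features.** Let the input be a stationary chain of bits in which each bit repeats the previous one with probability $q$. Our results show that for $q=0.5$ the problem is fixed-parameter tractable. For $q=0.501$ it is hard for every level of the W-hierarchy, and as hard as for all TT distributions of bounded bond dimension together.

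**Contributions.**

1. **A dichotomy for all finite-state sources.** Every source is *tame* or *wild*. Exact SHAP is fixed-parameter tractable in the width for tame sources. For every wild source it is equivalent to a single #W[SAT]-hard problem, already with one hidden layer (Theorem 1).
2. **Every correlated mixing source is hard.** A stationary mixing source is tame exactly when it is i.i.d. (Theorem 2).
3. **Three distribution classes, three complexities.** The empirical, independent and TT distributions, which share one bound in [1], give problems that are respectively fixed-parameter tractable, #W[1]-equivalent and #W[SAT]-hard (Theorem 3).

**How can one fixed distribution carry a hard computation?** The reduction cannot modify the source, and a narrow network sees only a few sums of its inputs. We show that these sums suffice to steer the hidden state of any wild source through a copy of the group $\mathrm{SL}_2$. Products in that group then evaluate arbitrary arithmetic formulas. This universality statement is the main technical contribution. The tractable side combines a structural decomposition with a recurrence of Harvey [7].

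The main text gives statements and proof sketches. All proofs are in the appendix.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. For $b\in\mathbb N^k$, let $|b|=\sum_r b_r$ and $y^b=\prod_r y_r^{b_r}$, and let $[y^b]F$ be the coefficient of $y^b$ in $F$. The all-ones vector is $\mathbf 1$. The algebra of $d\times d$ matrices over the algebraic numbers $\overline{\mathbb Q}$ is $\mathrm M_d$.

**Complexity classes.** A problem with parameter $k$ is *fixed-parameter tractable* (FPT) if it is solvable in time $g(k)$ times a polynomial, with $g$ computable. Hardness and equivalence refer to FPT Turing reductions. Counting $k$-cliques is #W[1]-complete [12]. A problem is *#W[SAT]-hard* if counting the satisfying assignments of Hamming weight $k$ of a Boolean formula reduces to it. Such a problem is W[$t$]-hard for every $t$.

The following problem captures our hard cases.

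> **COEF.** Given an arithmetic formula $\Phi(z_1,\dots,z_k)$ with gates $+,\times$ and integer constants, and an integer $b\ge0$ in unary, compute $[z^{b\mathbf 1}]\Phi$. The parameter is $k$.

Rational constants can be handled by clearing denominators, and unequal exponents by multiplying $\Phi$ by a monomial.

**Shapley values.** For a model $M$, a distribution $P$ on $\{0,1\}^n$ and an input $x$, put $v(S)=\mathbb E_{x'\sim P}[M(x_S,x'_{\bar S})]$. As in [1], we study the marginal SHAP values
$$\phi_i=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-1-|S|)!}{n!}\,\bigl(v(S\cup\{i\})-v(S)\bigr).$$
They satisfy the efficiency identity $\sum_i\phi_i=M(x)-\mathbb E_P[M]$.

## 3 Binarized Neural Networks, Tensor Trains and Sources

### 3.1 Binarized neural networks

A BNN is a fully connected layered network with weights $\pm1$. Each neuron reads one literal from every bit of the preceding layer, and fires when the number of true literals reaches its threshold. The *width* $W$ is the size of the largest non-input layer.

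Let $a_j(\sigma)\in\{0,1\}^W$ indicate the first-layer neurons whose literal on input $j$ is true when $x_j=\sigma$. Padding the first layer to $W$ neurons, we have $a_j(0)+a_j(1)=\mathbf 1$.

### 3.2 Tensor trains and finite-state sources

A *TT distribution* of bond dimension $d$ is $P(x)=p(x)/Z_n$, where
$$p(x)=\alpha A^{(1)}_{x_1}\cdots A^{(n)}_{x_n}\beta\ \ge 0,\qquad Z_n=\sum_xp(x)>0 .$$
Here $\alpha$ is a row vector, $\beta$ is a column vector, and the $A^{(j)}_\sigma$ are $d\times d$ matrices. All entries are rational and may have either sign.

A *finite-state source* is a tuple $(\alpha,A_0,A_1,\beta)$ that defines such a distribution for every $n$, with the same pair $A_0,A_1$ at all positions. We always use a *minimal* representation: the vectors $\alpha A_w$ and the vectors $A_w\beta$, with $w$ ranging over all words, each span dimension $d$. Any representation can be made minimal by passing to a subspace and a quotient.

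### 3.3 Tame and wild sources

A *letter* is a matrix $\gamma_0A_0+\gamma_1A_1$ with $\gamma\in\overline{\mathbb Q}^2$. An *$\ell$-product* is a product of $\ell$ letters.

**Definition 1.** A source is *tame* if there are an integer $\ell\ge1$, a basis of $\overline{\mathbb Q}^d$ and a division of that basis into blocks such that every $\ell$-product is block upper triangular, with all diagonal blocks of rank at most one. Otherwise the source is *wild*.

For example, i.i.d. sources and their finite mixtures are tame.

## 4 Exact SHAP as Coefficient Extraction: A General Framework

Fix a BNN, an input $x$ and a TT distribution. With variables $y=(y_1,\dots,y_W)$, put
$$I_j=y^{a_j(x_j)}\bigl(A_0^{(j)}+A_1^{(j)}\bigr),\qquad O_j=y^{a_j(0)}A_0^{(j)}+y^{a_j(1)}A_1^{(j)} .$$
These matrices describe feature $j$ inside and outside a coalition. For a feature $i$ and a number $t$, let $B_i=I_i-O_i$, and let $B_j=tI_j+(1-t)O_j$ for $j\ne i$.

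**Proposition 1.** *All SHAP values can be computed in time $2^{O(W)}$ times a polynomial, given an oracle for the numbers*
$$[y^b]\ (\alpha B_1\cdots B_n\beta)\prod_{r=1}^W(1-y_r)^s, \tag{1}$$
*where $i\in[n]$, $b\in\{0,\dots,n\}^W$, and $t,s$ are integers with $0\le t<n$ and $0\le s\le Wn$.*

Conversely, SHAP values reveal the joint law of a few counts.

**Lemma 1.** *Let $P$ be any distribution on $\{0,1\}^n$, and let $J_1,\dots,J_m\subseteq[n]$. The probability of having a prescribed number of ones in each $J_r$ can be computed from the SHAP values of $2^{m+1}(n+1)$ BNNs with one hidden layer of width $m+1$.*

**Lemma 2.** *COEF is #W[SAT]-hard, by a polynomial-time reduction that preserves $k$.*

These three statements are proved in Appendix C.

## 5 A Dichotomy for Finite-State Sources

### 5.1 The classification

**Theorem 1.** *Fix a finite-state source, and consider exact SHAP for BNNs, parameterized by the width.*

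1. **Tame sources.** *If the source is tame, the problem is FPT, for networks of any depth and with any thresholds.*
2. **Wild sources.** *If the source is wild, the problem is equivalent to COEF, and so is #W[SAT]-hard. The reduction from COEF uses networks of polynomial size with one hidden layer of width $k+O(1)$.*

*It is decidable which case applies.*

*Proof Sketch.* For a tame source, $\alpha B_1\cdots B_n\beta$ is a sum of polynomially many products, each with at most $g(W)$ distinct factors. One coefficient of such a product can be computed by a recurrence whose state has a size independent of $n$.

For a wild source, Lemma 1 gives access to coefficients of long products of letters. We find a subspace on which products of one fixed length realize every element of a nontrivial semisimple group. A degeneration inside this group turns one input position into the matrix $\left(\begin{smallmatrix}1&z\\0&1\end{smallmatrix}\right)$, from which any formula can be built. The variables of the formula are centred at $1$, while the oracle extracts coefficients at $0$. A rank-one product and two interpolations move between these points. See Appendices D and E.

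### 5.2 Mixing sources

A source is *stationary and mixing* if the $p(w)$ are the word probabilities of a stationary process and, for all words $w,w'$,
$$\sum_{|u|=j}p(wuw')\longrightarrow p(w)p(w')\qquad(j\to\infty).$$
This covers every stationary hidden Markov model whose hidden chain is irreducible and aperiodic.

**Theorem 2.** *A stationary mixing source is tame if and only if it is i.i.d.*

*Proof Sketch.* Mixing forces Definition 1 to have a single block. The rank-one condition then splits the features into independent groups of bounded diameter. By stationarity, any dependence could be shifted repeatedly to produce a group of unbounded diameter. See Appendix F.

## 6 A Fine-Grained Comparison of Distribution Classes

We now let the distribution be part of the input, as in Theorem 3 of [1].

**Theorem 3.** *Exact SHAP for BNNs, parameterized by the width, has the following complexity.*

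| Distribution class | Complexity |
|---|---|
| Empirical | FPT |
| Independent | #W[1]-equivalent |
| TT, any fixed bond dimension $d\ge2$ | equivalent to COEF, hence #W[SAT]-hard |

**Key takeaways.**

1. **Whether width suffices depends on the data.** The bound on $R$ in the FPT result of [1] can be dropped for empirical distributions. It cannot be dropped for the other two classes unless FPT = W[1].
2. **Correlation costs more than unequal marginals.** SHAP under one fixed wild source does not reduce to SHAP under all independent distributions, unless counting weight-$k$ assignments of formulas reduces to counting cliques.
3. **The exponent of the TT compilation is conditionally optimal.** An algorithm with time $g(W)\,n^{o(W)}$ for any one wild source would count the weight-$k$ satisfying assignments of formulas of size $N$ in time $g'(k)N^{o(k)}$. The same bound would follow for Clique and Dominating Set.

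*Proof Sketch.* For empirical distributions, the $B_j$ are scalars taking few distinct values. For independent distributions they are scalars that combine into at most $2^W$ arbitrary univariate polynomials, which is as expressive as clique counting. The last row follows from Theorems 1 and 2. See Appendix F.

## 7 Limitations and Future Work

Our lower bounds concern exact values, or values with polynomially many correct bits. Sampling still achieves inverse-polynomial additive error. The constants in Theorem 1, including the degrees of the polynomials, depend on the source.

The hardness proofs use only the efficiency identity, so they also apply to conditional SHAP. Our algorithms concern marginal SHAP. We do not classify sources whose core can be chosen from a finite library at each position, or sources arranged on trees.

## 8 Conclusion

We have determined, for every finite-state source, whether bounded width makes exact SHAP fixed-parameter tractable or leaves it #W[SAT]-hard. Among stationary mixing sources, the boundary is independence. Any correlation, however weak, makes the problem as hard as it is for all tensor trains of bounded bond dimension.

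---

# Appendix

Appendix A discusses related work, and Appendix B states the known results we use. Appendix C proves the results of Section 4. Appendices D and E prove the two halves of Theorem 1. Appendix F proves Theorems 2 and 3.

## A Extended Related Work

**The complexity of SHAP.** The link between SHAP and expectations comes from [3, 4]. Polynomial algorithms under Markov and hidden Markov distributions appear in [5, 6]. The closest work is [1], which introduced the width parameterization studied here. Later work develops tensor-network surrogates [20] and certified bounds for neural networks [21]. We know of no earlier parameterized lower bound for the width in this problem.

**Few linear constraints.** A narrow first layer resembles an integer program with few constraints. See [22] for the decision problem and [23] for counting by generating functions. The passage from 0/1 rows to $\pm1$ rows in Lemma 1 also appears in [22]. These works do not consider correlated variables.

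**Origins of the techniques.** Proposition 1 uses Owen's integral formula [13]. The first step of Lemma 4 is an algebraic version of the canonical form of matrix product states [10]. Evaluating formulas by matrix products goes back to [8], and the idea of squaring approximately with $2\times2$ matrices is from [9]. Computing in the bond space of a fixed state parallels measurement-based quantum computation [11]. Lemma 10 adapts Harvey's deformation recurrence [7] from one power to a product of powers.

## B Background

All algebraic statements are over $\overline{\mathbb Q}$, with the Zariski topology.

- **(F1)** A semigroup in $\mathrm M_\delta$, $\delta\ge2$, with no nontrivial invariant subspace spans $\mathrm M_\delta$ (Burnside). In a semigroup of nilpotent $N\times N$ matrices, every product of $N$ elements is zero (Levitzki). See [14].
- **(F2)** For each $\delta$ there is a multilinear noncommutative polynomial whose values on $\mathrm M_\delta$ are scalar matrices, not all zero [15].
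- **(F3)** A dense constructible subset $U$ of a connected algebraic group $H$ satisfies $UU=H$ [16].
- **(F4)** A connected closed subgroup $H\subseteq\mathrm{GL}_\rho$ that acts irreducibly and contains the scalars is the product of the scalars and the semisimple group $[H,H]$. The inner automorphisms of a semisimple group have finite index among its algebraic automorphisms [16].
- **(F5)** Let $(\mathsf e,\mathsf h,\mathsf f)$ be the $\mathfrak{sl}_2$-triple of the highest root of a simple Lie algebra. The eigenvalues of $\mathrm{ad}\,\mathsf h$ lie in $\{0,\pm1,\pm2\}$, and the eigenspace for $2$ is spanned by $\mathsf e$ [17].
- **(F6)** An arithmetic formula of size $N$ with constants $0,\pm1$ can be converted in polynomial time into an equivalent one of depth $O(\log N)$ with the same set of allowed constants [18].
- **(F7)** Given a rational univariate polynomial and $L$ in unary, one can compute in polynomial time linear factors over $\mathbb Q(\mathrm i)$ whose product approximates it coefficientwise within $2^{-L}$ [19].

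We also use the following consequence of the binomial series.

- **(F8)** For a polynomial $F$ and fixed $b$, the number $[y^b]F\prod_r(1-y_r)^s$ is a polynomial in $s\in\mathbb Z$ of degree at most $|b|$.

## C Proofs for the General Framework

**Proof of Proposition 1.** Let $c(x)=\sum_ja_j(x_j)$, and let $R_r$ be the first-layer thresholds. The network is a function of the $W$ bits $[c_r\le R_r-1]$. Expanding that function multilinearly writes $M$ as a linear combination of at most $2^W$ indicators $[c\le b]$ with $b\in\{0,\dots,n\}^W$. By linearity it suffices to treat one indicator.

For that indicator, $Z_nv(S)$ is the coefficient of $y^b$ in $\alpha C_1\cdots C_n\beta/\prod_r(1-y_r)$, where $C_j=I_j$ for $j\in S$ and $C_j=O_j$ otherwise. The Shapley weight of $S$ equals $\int_0^1t^{|S|}(1-t)^{n-1-|S|}dt$. Hence
$$\phi_i=\frac1{Z_n}\int_0^1[y^b]\frac{\alpha B_1\cdots B_n\beta}{\prod_r(1-y_r)}\,dt .$$
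The integrand has degree less than $n$ in $t$, so $n$ values determine it. Each value follows from the numbers (1) by interpolating to $s=-1$, using (F8). ∎

**Proof of Lemma 1.** We sum over the $n+1$ possible values of $\sum_jx_j$. The weight vector equal to $+1$ on $J_r$ and $-1$ elsewhere computes $2\sum_{j\in J_r}x_j-\sum_jx_j$. So, once the total is fixed, the event is a conjunction of $m+1$ equations $w\cdot x=c$ with $w\in\{\pm1\}^n$.

Expand each equation as $[w\cdot x\ge c]-[w\cdot x\ge c+1]$. Each of the $2^{m+1}$ resulting terms is an AND of $m+1$ neurons. Its expectation follows from its SHAP values by efficiency. ∎

**Proof of Lemma 2.** Let $T$ be a finite set of positive integers, and let $\Phi$ have degree at most $D$ in each variable. Checking on monomials gives
$$\sum_{z\in T^k}\Phi(z)=[z^{D\mathbf 1}]\ \Phi(z)\prod_{r=1}^k\kappa(z_r),\qquad \kappa(z)=\sum_{e=0}^D\Bigl(\sum_{a\in T}a^e\Bigr)z^{D-e}. \tag{2}$$

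Given a Boolean formula over $\wedge,\neg$ with $\nu$ variables, take $T=[\nu]$, with Lagrange polynomials $\lambda_1,\dots,\lambda_\nu$. Replace variable $i$ by $\sum_r\lambda_i(z_r)$, conjunction by multiplication, and negation by subtraction from $1$. Multiply the result by
$$\prod_{r<k}\sum_{i<i'}\lambda_i(z_r)\lambda_{i'}(z_{r+1}).$$
On $T^k$, the resulting formula is the indicator that $z_1<\dots<z_k$ is the support of a satisfying assignment. Now apply (2). ∎

## D Wild Sources Are Equivalent to COEF

For any fixed bond dimension, balanced matrix multiplication gives a formula of polynomial size for the polynomial in (1). So SHAP reduces to COEF with $k=W$. The rest of this appendix proves the converse.

Every object called *fixed* depends only on the source. There are finitely many such objects, so their entries lie in one number field $\mathbb K$, in which the reduction computes exactly.

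### D.1 Programs

Fix a finite set $\Gamma\subset\mathbb K^2$ containing $(1,0)$ and $(0,1)$. A *program* is a sequence of matrices, each of the form
$$\gamma_0A_0+\gamma_1A_1\qquad\text{or}\qquad\gamma_0A_0+\xi_r\gamma_1A_1,$$
where $\gamma\in\Gamma$ and $\xi_1,\dots,\xi_k$ are variables.

**Lemma 3.** *Any coefficient of any entry of the product of a program of length $n$ can be computed in time $2^{O(k)}n^{O(1)}$, using SHAP queries of width $k+|\Gamma|+1$.*

*Proof.* Multiply the product by $\alpha$ and $\beta$ and expand. The result is $\sum_xp(x)\,\omega(x)$, where $\omega(x)$ is a constant times a monomial in $\xi$. The exponent of $\xi_r$ is the number of ones among the positions carrying $\xi_r$. The constant is determined by the numbers of ones among the positions carrying each $\gamma\in\Gamma$.

Fix the first $k$ counts, sum over the at most $(n+1)^{|\Gamma|}$ values of the others, and apply Lemma 1. Adding fixed prefixes and suffixes replaces $\alpha,\beta$ by $\alpha A_w$ and $A_{w'}\beta$. By minimality, linear combinations of these give every entry. ∎

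### D.2 A block with full span

**Lemma 4.** *A source is wild if and only if, for some $\ell$ and some basis, the $\ell$-products are block upper triangular and have a diagonal block, of size $\delta$ say, on which:*

1. *the $\ell$-products span $\mathrm M_\delta$;*
2. *some $\ell$-product $V$ satisfies $\operatorname{rank}V=\operatorname{rank}V^2\ge2$.*

*Proof.* Choose $\ell$ to maximize the length of a composition series of $\overline{\mathbb Q}^d$ under the $\ell$-products, and take a basis adapted to that series. By maximality, each diagonal block stays irreducible under the $m\ell$-products for every $m$.

Consider a block of size $\delta\ge2$, and let $S_m$ be the span of the $m\ell$-products on it. By (F1), the spaces $S_m$ together span $\mathrm M_\delta$. So the polynomial of (F2) is nonzero at some tuple of products. It is multilinear, so all its monomials give products of the same total length. Hence $I\in S_m$ for some $m$.

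It follows that $S_m\subseteq S_{2m}\subseteq S_{3m}\subseteq\cdots$, and by (F1) this chain reaches $\mathrm M_\delta$. Full span persists at multiples of a length. Replacing $\ell$ by a multiple, we therefore obtain condition 1 on every block of size at least two.

Suppose that on each such block, every product of length divisible by $\ell$ has a nilpotent exterior square. By (F1), the exterior squares of all sufficiently long such products vanish, and the source is tame. So a wild source has a block and a product on it with at least two nonzero eigenvalues, counted with multiplicity. A power $V$ of that product satisfies condition 2, and we replace $\ell$ by its length.

Conversely, suppose that such a block exists and that the source is tame. Pass to a common multiple of the two lengths. The block is irreducible, so by Jordan–Hölder it is a subquotient of one of the blocks of Definition 1. All products of this length then have rank at most one on it. This contradicts condition 2, since all powers of $V$ have the same rank. ∎

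For each $\ell$, both Definition 1 and the condition of Lemma 4 are first-order statements over $\overline{\mathbb Q}$, and are therefore decidable. Trying $\ell=1,2,\dots$ decides which case of Theorem 1 applies.

From now on, a *product* means this diagonal block of a product whose length is divisible by $\ell$. For $x\in\{0,1\}^\ell$, let $\Pi_x$ be the block of $A_{x_1}\cdots A_{x_\ell}$. The $\Pi_x$ span $\mathrm M_\delta$.

### D.3 A scalar factor

**Lemma 5.** *Let $N$ be a multilinear map on $(\overline{\mathbb Q}^2)^\ell$ whose values span dimension at least two. Then $N$ is injective in some argument, for generic values of the other arguments.*

*Proof.* Injectivity is an open condition. Suppose that it never holds. Then changing one argument always gives a proportional value. Two generic points can be joined by changing the arguments one at a time, with all intermediate values nonzero. So $N(\gamma)\wedge N(\gamma')$ vanishes generically, and hence identically. This is a contradiction. ∎

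**Lemma 6.** *There are a fixed product $E$ of rank one and a fixed one-variable program $\Lambda(\xi)$ such that $E\Lambda(\xi)E=(1-\xi)E$.*

*Proof.* Let $E$ be a nonzero product of least rank $\rho_0$. Write $E=cc'$, where $c$ has $\rho_0$ columns and $c'$ has $\rho_0$ rows. For every $\ell$-product $\Pi$, the matrix $c'\Pi c$ has the same rank as the product $E\Pi E$. So it is zero or invertible.

These matrices span $\mathrm M_{\rho_0}$. If $\rho_0\ge2$, Lemma 5 gives a two-dimensional linear space of them. The determinant vanishes at a nonzero point of that space, which is impossible. So $\rho_0=1$.

The matrix $(c'\Pi_x\Pi_{x'}c)_{x,x'}$ has rank $\delta\ge2$. Thus two distinct words of length $2\ell$ give nonzero entries. Choose a position where they differ, and fix generic letters at all other positions. The resulting $2\ell$-product $\Pi$ satisfies $c'\Pi c=\lambda_0\gamma_0+\lambda_1\gamma_1$, where $\gamma$ is the remaining letter and $\lambda_0\lambda_1\ne0$. Put $\gamma=(1/\lambda_0,\,-\xi/\lambda_1)$. ∎

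By concatenation, $\prod_r(1-\xi_r)^sE$ is the product of a program of length $O(ks+1)$.

### D.4 A group of constants

Let $\rho=\operatorname{rank}V\ge2$, and write $V=CC'$, where $C$ has $\rho$ columns. Since $\operatorname{rank}V^2=\rho$, the matrix $C'C$ is invertible. We say that a product or program $\Pi$ *realizes* the $\rho\times\rho$ matrix $C'\Pi C$. If $\Pi_1$ and $\Pi_2$ realize $g_1$ and $g_2$, then $\Pi_1V\Pi_2$ realizes $g_1g_2$.

Let $\mathcal S$ be the set of invertible matrices realized by $\ell$-products. It contains $(C'C)^2$, so it is the image of a dense open set of parameters. Consequently $\mathcal S$ is constructible and irreducible, and it spans $\mathrm M_\rho$. It is also closed under multiplication by nonzero scalars.

**Lemma 7.** *There is a connected closed subgroup $H\subseteq\mathrm{GL}_\rho$ that contains the scalars, spans $\mathrm M_\rho$, and satisfies $g^{-1}\mathcal S\subseteq H$ for every $g\in\mathcal S$. Every element of $H$ is realized by a product, and so is $g^{-1}$ for every $g\in\mathcal S$.*

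*Proof.* Let $Y_j$ be the closure of $\mathcal S^j$ in $\mathrm{GL}_\rho$. These sets are irreducible, and $Y_iY_j\subseteq Y_{i+j}$. Their dimensions are nondecreasing, so fix $j$ beyond which they are constant. Comparing dimensions gives
$$wY_j=Y_jw=Y_{i+j}\qquad\text{for all }w\in Y_i. \tag{3}$$

Let $H=\{h:hY_j=Y_j\}$. This is a closed subgroup containing the scalars. By (3), $w^{-1}Y_i\subseteq H$ for all $w\in Y_i$.

For $w\in Y_j$ we have both $w^{-1}Y_j\subseteq H$ and $Hw\subseteq Y_j$. So $\dim H=\dim Y_j$ and $Hw=Y_j$, and $H$ is connected.

For $g\in\mathcal S$ we have $\mathcal S\subseteq gH$, so $H$ spans $\mathrm M_\rho$. Comparing the left stabilizers of the two sides of $gY_j=Y_jg$ gives $gHg^{-1}=H$.

By (F4), some power $g^q$ acts on $[H,H]$ as an inner automorphism. Since $[H,H]$ spans $\mathrm M_\rho$, its centralizer consists of scalars. Hence $g^q\in H$.

It follows that $\mathcal S^{qj}\subseteq(gH)^{qj}=H$. This subset has full dimension, so $\mathcal S^{2qj}=H$ by (F3). Finally, $g^{-1}=g^{q-1}g^{-q}$ with $g^{-q}\in H$. ∎

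### D.5 A variable inside $\mathrm{SL}_2$

Write
$$U(a)=\begin{pmatrix}1&a\\0&1\end{pmatrix},\qquad L(a)=\begin{pmatrix}1&0\\a&1\end{pmatrix}.$$
For a formal variable $\varepsilon$, the symbol $O(\varepsilon^\mu)$ means $\varepsilon^\mu$ times a matrix of polynomials in $\varepsilon$ and $z$.

**Lemma 8.** *In a suitable basis, $H$ contains the image of $\mathrm{SL}_2$ under an embedding $\iota(g)=g\oplus\dots\oplus g\oplus I$. Moreover, a fixed program in the variable $\xi=1+z$ realizes a matrix $I+zX$ such that, with $\Delta=\iota(\operatorname{diag}(\varepsilon^{-1},\varepsilon))$,*
$$\Delta^{\mu}\,(I+\varepsilon^{2\mu}zX)\,\Delta^{-\mu}=\iota(U(z))+O(\varepsilon^{\mu})\qquad\text{for all }\mu\ge1. \tag{4}$$

*Proof.* Apply Lemma 5 to $\Pi\mapsto C'\Pi C$ on $\ell$-products. Choose all letters generically, and attach $\xi$ to the distinguished position. This program realizes $g(\xi)=N_0+\xi N_1$, where $N_0,N_1$ are linearly independent and $g(1)$ is invertible.

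By Lemma 7, we can realize $g(1)^{-1}g(1+z)=I+zX$. The matrix $X=g(1)^{-1}N_1$ is not scalar, and $I+zX\in H$ for all but finitely many $z$. Hence the logarithmic derivative
$$(I+zX)^{-1}X=X-zX^2+\cdots$$
takes values in the Lie algebra $\mathfrak h$ of $H$. In particular, $X$ and $X^2$ both lie in $\mathfrak h$.

By (F4), $\mathfrak h$ is the sum of the scalars and of simple ideals. So $X$ has a nonzero component in some simple ideal $\mathfrak s$. Take the triple $(\mathsf e,\mathsf h,\mathsf f)$ of (F5) in $\mathfrak s$, and grade $\mathrm M_\rho$ by the eigenvalues of $\mathrm{ad}\,\mathsf h$. On $\mathfrak h$ the degrees are at most $2$, and degree $2$ is spanned by $\mathsf e$.

The $H$-conjugates of the $\mathfrak s$-component of $X$ span a nonzero ideal, which must be $\mathfrak s$. So some conjugate has a nonzero part of degree $2$. Conjugation by a fixed element of $H$ is realizable. After such a conjugation and a rescaling of $\mathsf e$ and $\mathsf f$, we may assume that
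$$X=\mathsf e+(\text{terms of degree at most }1).$$

The degree-$4$ part of $X^2$ is $\mathsf e^2$. Since $X^2\in\mathfrak h$, we get $\mathsf e^2=0$. So $\overline{\mathbb Q}^\rho$ is a sum of $\mathfrak{sl}_2$-modules of dimensions two and one. This gives $\iota$, with $\iota(U(z))=I+z\mathsf e$. Its image is connected and has its Lie algebra inside $\mathfrak h$, so it lies in $H$.

Conjugation by $\Delta$ multiplies the part of degree $m$ by $\varepsilon^{-m}$. This proves (4). ∎

### D.6 Evaluating a formula

**Lemma 9.** *Given an integer formula $\Phi(z_1,\dots,z_k)$, one can compute in polynomial time an integer $\mu_0$ and a product $\Omega(z;\varepsilon)$ of polynomially many factors such that*
$$\Omega(\varepsilon^{2\mu_0}z;\varepsilon)=\iota(U(\Phi(z)))+O(\varepsilon).$$
*Each factor is $I+z_rX$, or $\Delta^{\pm1}$, or one of a fixed finite set of elements of $H$.*

*Proof.* Expand the constants into formulas over $\pm1$. By (F6), assume that the depth $\tau$ is logarithmic in the input size. Put $\mu_0=3^\tau$. Say that a product *computes $f$ to order $\mu$* if, after the substitution $z\mapsto\varepsilon^{2\mu_0}z$, it equals $\iota(U(f))+O(\varepsilon^\mu)$.

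The constants $0,\pm1$ are computed exactly. By (4), the variables are computed to order $\mu_0$. Three operations preserve the order:

- concatenation computes $f+f'$;
- conjugation by $\iota(\operatorname{diag}(\mathrm i,-\mathrm i))$ computes $-f$;
- conjugation by $\iota(\operatorname{diag}(1/2,2))$ computes $f/4$.

For squaring, put $\eta=\varepsilon^{2\mu}$. Then $\iota(L(\eta))=\Delta^\mu\iota(L(1))\Delta^{-\mu}$, and direct multiplication gives
$$\Delta^{\mu}\,\iota\bigl(U(f)L(\eta)U(-f)\bigr)\,\Delta^{-\mu}=\iota\begin{pmatrix}1+\eta f&-f^2\\ \eta^2&1-\eta f\end{pmatrix}.$$
Conjugation by $\Delta^\mu$ lowers the order of any error term by at most $2\mu$. So two copies of a product computing $f$ to order $3\mu$ give a product computing $-f^2$ to order $\mu$.

Multiplication follows from $ff'=((f+f')^2-(f-f')^2)/4$. We compute each gate at distance $m$ from the output to order $3^m$. A gate uses at most eight copies of products for its children, and $O(\mu_0)$ further factors. The total length is $O(8^\tau\mu_0)$, which is polynomial. ∎

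### D.7 The reduction

Let $(\Phi,b)$ be an instance of COEF, and take $\Omega$ from Lemma 9. Put
$$q(\varepsilon)=[z^{b\mathbf 1}]\,\Omega(z;\varepsilon)_{12}.$$
The answer is the coefficient of $\varepsilon^{-2\mu_0kb}$ in $q$. The exponents of this Laurent polynomial are bounded in absolute value by the length of $\Omega$. It therefore suffices to evaluate $q$ at $\varepsilon=2^m$ for $m=1,2,\dots$, up to a polynomial bound.

Fix such an $m$. Then $\Delta$ is the $m$-th power of a fixed element of $H$. By Lemmas 7 and 8, the matrix $\Omega(\xi-\mathbf 1;2^m)$ is realized by a program $\Pi(\xi)$ of polynomial length over a fixed set $\Gamma$. Let
$$F(\xi)=\Omega(\xi-\mathbf 1;2^m)_{12}=\sum_aF_a\xi^a,$$
and let $D$ be a polynomial bound on its degree. We need
$$q(2^m)=\sum_aF_a\prod_r\binom{a_r}{b}. \tag{5}$$

**Step 1: querying the oracle.** For integers $B\ge0$ and $s$, define
$$\Psi(B,s)=[\xi^{B\mathbf 1}]\,F(\xi)\prod_r(1-\xi_r)^s .$$
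For $s\ge0$, Lemma 6 gives a program with product $\prod_r(1-\xi_r)^s\,E\,\Pi_x\,V\,\Pi(\xi)$. Multiplying on the right by $C$ gives
$$\prod_r(1-\xi_r)^s\;c\,(c'\Pi_xC)\,\Omega(\xi-\mathbf 1;2^m).$$
The column $c$ is nonzero, and the rows $c'\Pi_xC$ span all row vectors. So $\Psi(B,s)$ is a fixed linear combination of coefficients supplied by Lemma 3.

**Step 2: a negative exponent.** By (F8), the values at $s=0,\dots,kB$ determine $\Psi(B,-b-1)$.

**Step 3: moving the centre.** For $B\ge D$,
$$\Psi(B,-b-1)=\sum_aF_a\prod_r\binom{B-a_r+b}{b}.$$
The right side is a polynomial in $B$ of degree at most $kb$. Interpolate it from $B=D,\dots,D+kb$ and evaluate it at $B=-1$. Since $\binom{b-1-a}{b}=(-1)^b\binom ab$, the result is $(-1)^{kb}$ times (5).

There are three nested interpolations, each with polynomially many nodes. All programs have polynomial length, and all numbers have polynomial bit size. By Lemma 3, the reduction takes time $2^{O(k)}$ times a polynomial, and its queries have width $k+O(1)$. With Lemma 2, this proves part 2 of Theorem 1. ∎

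## E Tame Sources Are Tractable

**Lemma 10** (after Harvey [7]). *Let $P_1,\dots,P_m$ be nonzero polynomials in $y_1,\dots,y_W$ over a fixed number field, with degrees summing to at most $D\ge1$. Given exponents $n_j\ge0$ in unary, any coefficient $[y^b]\prod_jP_j^{n_j}$ can be computed in time $g(W,D)$ times a polynomial in the input size.*

*Proof.* Let $N=\max_jn_j$ and $\theta_r=y_r\,\partial/\partial y_r$. For $1\le l\le N$, put
$$Q_l=\prod_{j:\,n_j>N-l}P_j,\qquad F_l=Q_1\cdots Q_l,\qquad F_0=1 .$$
Then $F_N$ is the required product. The product rule gives $\theta_rF_l=S_{l,r}F_{l-1}$, where
$$S_{l,r}=\sum_{j:\,n_j>N-l}(n_j-N+l)\,(\theta_rP_j)\,\frac{Q_l}{P_j}$$
is a polynomial of degree at most $D$.

Let $G=1+\sum_ry_r^D$ and $T_l=G^{N-l}F_l$. Then $G^{N-l+1}F_l=Q_lT_{l-1}=GT_l$. Applying $\theta_r$ to the first equality, and rearranging the second, gives
$$y_r^DT_l=\frac{\theta_r(Q_lT_{l-1})-S_{l,r}T_{l-1}}{(N-l+1)D},\qquad T_l=Q_lT_{l-1}-\sum_ry_r^DT_l .$$
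So for every $c\in\mathbb Z^W$, both $[y^c](y_r^DT_l)$ and $[y^c]T_l$ are explicit linear combinations of the numbers $[y^{c-w}]T_{l-1}$ with $w\in\mathbb N^W$ and $|w|\le D$.

We maintain the window of coefficients $[y^{b-u}]T_l$, for $u\in\mathbb N^W$ with $|u|\le(W+1)D$.

- If $|u|\le WD$, use the expression for $[y^c]T_l$ with $c=b-u$.
- Otherwise some $u_r$ exceeds $D$. Use the expression for $[y^c](y_r^DT_l)$, where $c$ is $b-u$ with $D$ added to coordinate $r$.

In both cases, only entries of the previous window are needed. The entries for $T_0=G^N$ are zero or multinomial coefficients, and $T_N=F_N$. Every stored number is a coefficient of some $T_l$, so its bit size is polynomial. ∎

**Proof of Theorem 1, part 1.** We compute (1). Each $B_j$ has the form $\gamma_0A_0+\gamma_1A_1$, where $\gamma_0,\gamma_1$ are polynomials in $y$ of degree at most $W$. For $j\ne i$ it is determined by $a_j(1)$ and $x_j$. So there are at most $2^{W+1}+1$ distinct matrices $B_j$.

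Multiply them in consecutive groups of $\ell$, and absorb the remainder into $\beta$. The conditions of Definition 1 are polynomial identities in the letters. Hence, in the tame basis, every group is block upper triangular over $\mathbb K[y]$, with diagonal blocks of rank at most one. Since $\mathbb K[y]$ has unique factorization, each diagonal block is a polynomial column times a polynomial row. We compute one such factorization for each distinct block by taking greatest common divisors.

Expand $\alpha B_1\cdots B_n\beta$ over the nondecreasing sequences of block indices. There are at most $(n+2)^d$ sequences, and each uses fewer than $d$ off-diagonal blocks. Splitting every diagonal block into its column and row turns each term into a product of scalars of the form
$$(\text{row})\,(\text{fewer than }d\text{ off-diagonal blocks})\,(\text{column}),$$
where the boundary vectors supply the first row and the last column.

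The number of distinct scalars and their degrees are bounded by a function of $W$. Lemma 10, with the additional factors $(1-y_r)^s$, evaluates each term in FPT time. ∎

## F Mixing Sources and Distribution Classes

**Proof of Theorem 2.** An i.i.d. source has $d=1$, so it is tame.

Conversely, let the source be stationary, mixing and tame, and put $A=A_0+A_1$. Mixing and minimality give $A^j\to\beta\alpha$. Therefore
$$A_wA^{\,n-|w|-|w'|}A_{w'}\longrightarrow(A_w\beta)(\alpha A_{w'}).$$
Finitely many of these limits span $\mathrm M_d$, so the $n$-products span $\mathrm M_d$ for all large $n$. Definition 1 must then have a single block, and every $\ell$-product has rank at most one.

For $n$ divisible by $\ell$, consider the generating polynomial $\alpha\prod_{j\le n}(A_0+y_jA_1)\beta$. Splitting each group of $\ell$ factors into a column and a row writes it as a product of polynomials, each involving at most $2\ell$ consecutive variables. It is multilinear, so these factors involve disjoint sets of variables. Thus the first $n$ features split into mutually independent groups of diameter less than $2\ell$.

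Suppose that the process is not independent. Let $T$ be a minimal finite set of positions whose features are not mutually independent. By minimality and stationarity, every shift of $T$ inside $[n]$ lies in a single group. Successive shifts by $\max T-\min T\ge1$ overlap, so they all lie in the same group. For large $n$ this contradicts the bound on the diameter. So the process is independent, and by stationarity it is i.i.d. ∎

**Proof of Theorem 3.**

*Empirical distributions.* Marginal SHAP is linear in $P$, so it suffices to treat a point mass at $x'$. For $j\ne i$, the factor $B_j$ is the scalar $ty^{a_j(x_j)}+(1-t)y^{a_j(x'_j)}$. There are at most $2^{W+1}$ such polynomials, so Lemma 10 computes (1) in FPT time.

*Independent distributions: upper bound.* Each $B_j$ is a scalar combination of $y^{a_j(0)}$ and $y^{a_j(1)}$. Multiply out the factors sharing the same vector $a_j(1)$, and expand each $(1-y_r)^s$. Then (1) becomes a sum over at most $2^W+W$ polynomially bounded integers, subject to $W$ linear equations. Each term is a product of one weight per integer.

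Introducing partial sums turns the equations into $g(W)$ constraints of arity at most three, over a domain of polynomial size. Clear denominators and reduce the weights modulo a prime of polynomial size. A weight $w$ can then be replaced by an auxiliary variable with $w$ allowed values. The result is a homomorphism-counting problem parameterized by the size of the left structure, which lies in #W[1] [12]. Chinese remaindering recovers (1).

*Independent distributions: lower bound.* Label the vertices of a graph by the set $T$ of the first primes. By interpolation, choose $f$ such that, for $a,a'\in T$, the value $f(aa')$ is $1$ if $\{a,a'\}$ is an edge and $0$ otherwise. By (2), $k!$ times the number of $k$-cliques equals
$$[z^{D\mathbf 1}]\prod_{r<r'}f(z_rz_{r'})\prod_r\kappa(z_r)$$
for a polynomially bounded $D$.

Use (F7) to replace $f$ and $\kappa$ by products of linear factors. Polynomially many bits of accuracy ensure that this integer changes by less than $1/2$. It remains to compute
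$$Q(\lambda)=[z^{D\mathbf 1}]\prod_{j=1}^n\bigl(\lambda_{j0}+\lambda_{j1}z^{m_j}\bigr),\qquad m_j\in\{0,1\}^k,$$
at a point $\lambda=\lambda'+\mathrm i\lambda''$ with $\lambda',\lambda''$ rational.

At a positive rational point, $Q(\lambda)/\prod_j(\lambda_{j0}+\lambda_{j1})$ is the probability that $\sum_jx_jm_j=D\mathbf 1$ under an independent distribution. Lemma 1 computes it with width $k+1$.

The function $(s,s')\mapsto Q(\lambda'+s\lambda''+s'\mathbf 1)$ is a polynomial of degree at most $n$. Evaluate it on an $(n+1)\times(n+1)$ integer grid, with $s'$ large enough to make all coordinates positive. Interpolating to $(\mathrm i,0)$ gives the required value.

*TT distributions.* The reduction to COEF is given at the start of Appendix D. For hardness, take the stationary chain that repeats the previous bit with probability $2/3$. It has bond dimension two, is mixing, and is not independent. It is wild by Theorem 2, so Theorem 1 applies. ∎
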